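# Sequential Coding under Limited Delay: The Exact Region of Joint-Coding Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Chen and Khisti (2026) proved that Graph-Factored Sequential Coding (GFSC) with a $K$-frame delay matches joint coding for positive $K$-order Markov sources at sufficiently small distortions. The region supplied by their proof shrinks exponentially with the number of frames, and they ask how far it extends. We give a necessary and sufficient condition. Under an invertibility assumption on the distortion kernels, a delay $\Delta$ matches joint coding exactly when the tilted information is a sum of functions of $\Delta+1$ consecutive frames, and the optimal encoder then has a closed form. We also obtain an explicit optimality region that does not shrink with the number of frames. Under Hamming distortion its constant, $K^K/(K+1)^{K+1}$, is best possible. Finally, we settle all distortion levels and all delays for stationary positive Markov sources that are binary or symmetric, again under Hamming distortion. Up to Gray's critical distortion, the smallest optimal delay is the Markov order. Between that point and zero rate, every finite delay loses a positive rate per frame.

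## 1 Introduction

An encoder that sees a whole video before compressing it attains the joint-coding rate-distortion function. A streaming encoder can look only a few frames ahead. It is therefore natural to ask when a short lookahead costs no rate at all.

Ma and Ishwar (2011) showed that a $K$-frame delay costs nothing for $K$-order Gauss-Markov sources wherever the Shannon lower bound is tight, and they reported a similar effect for Bernoulli-Markov sources. Cai, Chen and Khisti (2026, Theorem 3.7) treated all positive $K$-order Markov sources on finite alphabets. They showed that GFSC with delay $K$ is optimal on some box $0<D_\ell\le\epsilon_\ell$.

Three questions remain. First, for $L$ frames their construction has $\epsilon_\ell=O(2^{-L}/L)$, so it covers no fixed distortion once the sequence is long. Second, it has no converse: it does not say whether a shorter delay would do, or whether a longer one would enlarge the region. Third, they leave open a simple closed form for the optimal auxiliary variables.

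In this work we address all three by studying the Markov network of the tilted information, rather than that of the source. Our contributions are the following.

1. We characterize the regular distortion tuples at which a given delay is optimal, for every positive source, and give the optimal encoder explicitly (Lemma 3.2 and Theorem 3.3).
2. For $K$-order Markov sources, we prove optimality on a box determined by single-frame conditional probabilities. We also show that delay $K$ is necessary there (Theorem 3.4) and that the Hamming constant is sharp (Corollary 3.6).
3. For stationary binary or symmetric sources under Hamming distortion, we prove that the required delay jumps from $K$ to infinity at the critical distortion (Theorem 3.5).

## 2 Preliminaries

### 2.1 Joint coding

Let $\mathbf X=(X_1,\dots,X_L)\sim p$, where $X_\ell$ takes values in an alphabet $\mathcal X_\ell$ of size $2\le m_\ell<\infty$. The source is *positive* if $p(\mathbf x)>0$ for all $\mathbf x$. The reconstruction $\mathbf Y$ uses the same alphabets. Each distortion measure $d_\ell$ is finite, zero on the diagonal and positive elsewhere. Logarithms are natural, all $D_\ell$ are positive, and a window $x_i^j=(x_i,\dots,x_j)$ is truncated at $L$.

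The joint-coding (JC) rate-distortion function is
$$R^{\rm JC}(\mathbf D)=\min\{I(\mathbf X;\mathbf Y):\ \mathbb E\,d_\ell(X_\ell,Y_\ell)\le D_\ell\ \text{for all }\ell\}.$$
Fix a subgradient $-\mathbf s$ of this convex function at $\mathbf D$, and put $A_\ell(x,y)=e^{-s_\ell d_\ell(x,y)}$ and $A=\bigotimes_\ell A_\ell$. We use the classical optimality conditions (Gallager, 1968, Theorem 9.4.1; Csiszár, 1974), applied to the distortion $\sum_\ell s_\ell d_\ell$.

**Theorem 2.1 (JC optimality conditions).** *For a positive source there is a function $Z>0$ such that every optimal channel $W$, with output law $q$, satisfies*
$$W(\mathbf y|\mathbf x)=\frac{q(\mathbf y)A(\mathbf x,\mathbf y)}{Z(\mathbf x)},\qquad Z=Aq.\tag{1}$$
*Moreover, $R^{\rm JC}(\mathbf D)=-\mathbb E\log Z(\mathbf X)-\mathbf s\cdot\mathbf D$, and $\lambda=p/Z$ satisfies $\sum_{\mathbf x}\lambda(\mathbf x)A(\mathbf x,\mathbf y)\le1$ for all $\mathbf y$.*

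The function $-\log Z-\mathbf s\cdot\mathbf D$ is the *tilted information* (Kostina and Verdú, 2012). For any $\lambda>0$ obeying the last inequality and any pair $(\mathbf X',\mathbf Y')$, Gibbs' inequality gives
$$H(\mathbf X'|\mathbf Y')\le-\mathbb E\log\lambda(\mathbf X')+\sum_\ell s_\ell\,\mathbb E\,d_\ell(X'_\ell,Y'_\ell).\tag{2}$$

We call $\mathbf D$ *regular* if $\mathbf s$ can be chosen with every $A_\ell$ invertible, and we then choose it so. For Hamming distortion this means that every $s_\ell$ is positive. In general it excludes finitely many values of each $s_\ell$, because $\det A_\ell$ is analytic in $s_\ell$ and tends to $1$.

### 2.2 Delayed sequential coding

A channel has *delay $\Delta$* if, for every $\ell$, $W(y^\ell|\mathbf x)$ depends on $\mathbf x$ only through $x^{\ell+\Delta}$. Restricting the JC minimization to these channels gives $R^{\rm DSC}_\Delta(\mathbf D)$, the sum-rate of delayed sequential coding (Ma and Ishwar, 2011).

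GFSC also denies the encoder access to past frames. Its information sum-rate $R^{\rm GFSC}_\Delta(\mathbf D)$ is the minimum of $I(\mathbf X;\mathbf U)$ over auxiliary variables satisfying
$$U_\ell\to(X_\ell^{\ell+\Delta},U^{\ell-1})\to\mathbf X,\tag{3}$$
with reconstructions $Y_\ell=g_\ell(U^\ell)$ that meet the distortion constraints. Operational one-shot sum-rates are at least this large and exceed it by at most a logarithmic overhead (Cai et al., 2026, Theorem 3.5). By data processing,
$$R^{\rm JC}\le R^{\rm DSC}_\Delta\le R^{\rm GFSC}_\Delta.$$
We prove achievability for GFSC and converses for DSC, so each result applies to both systems.

## 3 Optimality of Graph-Factored Sequential Coding

### 3.1 Markov networks

**Definition 3.1 (Local function).** A function of $\mathbf x$ is *$\Delta$-local* if it has the form $\sum_\ell f_\ell(x_\ell^{\ell+\Delta})$.

A source is $K$-order Markov if $p(x_\ell|x^{\ell-1})$ depends on the past only through the last $K$ frames. Its law then factorizes as $\prod_\ell\psi_\ell(x_\ell^{\ell+K})$, so $\log p$ is $K$-local when $p$ is positive. The order is *exactly* $K$ if the source is not also $(K-1)$-order Markov. Throughout, $K\ge1$.

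### 3.2 Architecture of the coding scheme

Our scheme uses the reconstructions themselves as auxiliary variables. It inverts the kernel one frame at a time.

**Lemma 3.2 (Closed-form encoder).** *Let $A_\ell$ be any nonnegative matrices with left inverses $A_\ell^{-1}$, and let $q$ be a probability law. Suppose that $Z=Aq$ factorizes as $\prod_\ell\psi_\ell(x_\ell^{\ell+\Delta})$. Set $\pi_0=1$ and*
$$\pi_\ell(y^\ell,x_{\ell+1}^{\ell+\Delta})=\sum_{x_\ell}A_\ell^{-1}(y_\ell,x_\ell)\,\pi_{\ell-1}(y^{\ell-1},x_\ell^{\ell+\Delta-1})\,\psi_\ell(x_\ell^{\ell+\Delta}).$$
*Wherever $Z(\mathbf x)>0$ and $W(y^{\ell-1}|\mathbf x)>0$, the channel (1) satisfies*
$$W(y_\ell|y^{\ell-1},\mathbf x)=\frac{A_\ell(x_\ell,y_\ell)\,\pi_\ell(y^\ell,x_{\ell+1}^{\ell+\Delta})}{\psi_\ell(x_\ell^{\ell+\Delta})\,\pi_{\ell-1}(y^{\ell-1},x_\ell^{\ell+\Delta-1})}.\tag{4}$$
*In particular, $U_\ell=Y_\ell$ satisfies (3).*

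*Proof.* See Appendix A.1. ∎

### 3.3 Rate-distortion analysis

Define the *window Shannon lower bound*
$$R^{\rm SLB}_\Delta(\mathbf D)=H(\mathbf X)-\max H(\mathbf X'|\mathbf Y').$$
The maximum is over pairs that meet the distortion constraints and in which each window of $\Delta+1$ consecutive frames of $\mathbf X'$ has the same law as in $\mathbf X$. These bounds increase with $\Delta$ and reach $R^{\rm JC}$ at $\Delta=L-1$. The first is the usual Shannon lower bound,
$$R^{\rm SLB}_0(\mathbf D)=H(\mathbf X)-\sum_\ell\,[H(X_\ell)-R_\ell(D_\ell)],$$
where $R_\ell$ is the rate-distortion function of $X_\ell$.

**Theorem 3.3 (Exact optimality region).** *For a positive source, a regular $\mathbf D$ and any $\Delta\ge0$, the following are equivalent:*

- *(a) $R^{\rm GFSC}_\Delta(\mathbf D)=R^{\rm JC}(\mathbf D)$.*
- *(b) $R^{\rm DSC}_\Delta(\mathbf D)=R^{\rm JC}(\mathbf D)$.*
- *(c) The tilted information is $\Delta$-local.*

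*If the source is $K$-order Markov and $\Delta\ge K$, they are also equivalent to:*

- *(d) $R^{\rm SLB}_\Delta(\mathbf D)=R^{\rm JC}(\mathbf D)$.*

*Regularity is needed only for (c)$\Rightarrow$(a).*

*Proof.* See Appendix A.2. ∎

**Remark 3.1 (Graphical interpretation).** At a regular $\mathbf D$, the smallest optimal delay is the length of the longest edge in the Markov network of $Z$. It can be read off from one solution of the JC problem. This network can differ from that of the source, as Section 4 shows.

### 3.4 Joint-coding optimality for Markov sources

Let $p_{\ell,\min}=\min_xP(X_\ell=x)$ and $d_{\ell,\min}=\min_{x\ne y}d_\ell(x,y)$. Writing $x_{-\ell}$ for all frames except the $\ell$-th, define
$$\beta_\ell=\min_{\mathbf x}p(x_\ell|x_{-\ell}),\qquad\kappa_K=\frac{K^K}{(K+1)^{K+1}}\ge\frac1{e(K+1)}.$$

**Theorem 3.4 (JC optimality at every horizon).** *Let $\mathbf X$ be $K$-order Markov.*

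1. *Suppose that a feasible channel attains $R^{\rm SLB}_0(\mathbf D)$, and that each of its backward matrices $T_\ell=P_{X_\ell|Y_\ell}$ has linearly independent columns. Then $R^{\rm GFSC}_K(\mathbf D)=R^{\rm JC}(\mathbf D)$. Positivity is not required.*
2. *For a positive source, the hypothesis of part 1 holds whenever*
$$D_\ell\le\tfrac13\,\kappa_K\,\beta_\ell\,p_{\ell,\min}\,d_{\ell,\min}\quad\text{for all }\ell.$$
*Under Hamming distortion it holds whenever $D_\ell\le(m_\ell-1)\kappa_K\beta_\ell$ for all $\ell$.*
3. *Suppose that the source is positive, has order exactly $K$, and satisfies $R^{\rm SLB}_0(\mathbf D)=R^{\rm JC}(\mathbf D)$. Then $R^{\rm DSC}_\Delta(\mathbf D)>R^{\rm JC}(\mathbf D)$ for all $\Delta<K$.*

*Proof.* See Appendix A.3. ∎

**Remark 3.2 (Size of the region).** The region of Cai et al. (2026) satisfies the hypothesis of part 1, and its side lengths are at most $p_{\ell,\min}d_{\ell,\min}\min_{\mathbf x}p(\mathbf x)/(4L)$. By contrast, if every $p(x_\ell|x^{\ell-1})$ is at least $\alpha$, then $\beta_\ell\ge\alpha^{K+1}$ and $p_{\ell,\min}\ge\alpha$, whatever the value of $L$.

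### 3.5 Stationary sources under Hamming distortion

Now let the source be stationary on an alphabet $\mathcal X$ of size $m$, with $n$-frame law $p_n$. We use Hamming distortion and $\mathbf D=(D,\dots,D)$, and put $D_{\max}=1-\max_xp_1(x)$. The source is *symmetric* if its law is invariant under a transitive group of permutations of $\mathcal X$, each applied to all frames at once. Random walks on finite groups are examples.

Let $T_D$ be the $m$-ary symmetric channel with error probability $D<1-1/m$. Gray's critical distortion is
$$D_c=\sup\{D:\ (T_D^{-1})^{\otimes n}p_n\ge0\ \text{for all }n\}.$$
The condition in braces is closed, and it persists when $D$ decreases because symmetric channels compose. So for $D<D_{\max}$ it holds exactly when $D\le D_c$.

**Theorem 3.5 (All distortions and all delays).** *Consider a stationary positive Markov source of order exactly $K$ that is binary or symmetric. Let $0<D<D_{\max}$ and $\Delta\ge0$.*

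1. *If $D\le D_c$ and $\Delta\ge K$, then $R^{\rm GFSC}_\Delta(\mathbf D)=R^{\rm JC}(\mathbf D)$ for every $L$.*
2. *In every other case,*
$$\liminf_{L\to\infty}\frac{R^{\rm DSC}_\Delta(\mathbf D)-R^{\rm JC}(\mathbf D)}{L}>0.$$

*Proof.* See Appendices B.1–B.3. ∎

**Remark 3.3 (Why more delay does not help).** The proof needs no formula for the rate-distortion function above $D_c$. We show that a vanishing loss yields a local solution of the dual problem. We then show that a local solution must give positive weight to every reconstruction word. This forces the Shannon lower bound to be tight.

**Corollary 3.6 (The constant is sharp).** *For every $K\ge1$ and $\kappa'>\kappa_K$, there are a stationary positive binary $K$-order Markov source and a Hamming distortion level $D$, with $D\le\kappa'\beta_\ell$ for all $\ell$ and $L$, at which every fixed delay loses a positive rate per frame.*

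*Proof.* See Appendix B.4. ∎

## 4 Examples

**Binary symmetric chain.** For flip probability $\nu<1/2$, Gray (1970) found
$$D_c=\tfrac12\Big(1-\sqrt{1-\nu^2/(1-\nu)^2}\Big).$$
The table compares the guarantees for $\nu=1/4$.

| Result | Range of $D$ | Conclusion |
|---|---|---|
| Construction of Cai et al., $L=32$ | contained in $(0,10^{-21})$ | delay 1 is optimal |
| Theorem 3.4, every $L$ | $(0,\,0.025]$ | delay 1 is optimal |
| Theorem 3.5, every $L$ | $(0,D_c]$, $D_c\approx0.0286$ | delay 1 is optimal |
| Theorem 3.5, $L\to\infty$ | $(D_c,1/2)$ | no finite delay is optimal |

**A ternary source.** Theorem 3.5 fails for general alphabets without symmetry. Take a stationary source on $\{0,1,2\}$ whose next frame has law $(\frac{1-u}2,\frac{1-u}2,u)$, where $u\in(0,\frac14]$ is a nonconstant function of the previous frame. Consider the memoryless channel that flips $0$ and $1$ with probability $1/3$ and maps $2$ to a fair bit. Its distortion is $D=(1+2\mathbb Eu)/3<D_{\max}$, and its outputs are independent fair bits.

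This channel has the form (1) with $s_\ell=\log2$ and $Z=\prod_\ell z(x_\ell)$, where $z=(\frac34,\frac34,\frac12)$. For every past, the sum $\sum_xp(x|\text{past})A_\ell(x,y)/z(x)$ equals $1$ for $y\in\{0,1\}$ and $(2+4u)/3\le1$ for $y=2$. Summing out $x_L,\dots,x_1$ in turn shows that (2) applies to $\lambda=p/Z$, and our channel attains equality in it. So zero delay is optimal although the source has memory. By Theorem 3.4(3), the Shannon lower bound is not tight here for $L\ge2$.

## 5 Related work

**Delayed sequential coding.** The closest results are those of Cai et al. (2026) and Ma and Ishwar (2011). The strategy of checking that a JC-optimal channel already obeys the delay constraint is Ma and Ishwar's. The perturbation estimate in Step 2 of Appendix A.3 adapts one of Cai et al. The zero-delay problem has been studied through the nonanticipative rate-distortion function (Stavrou et al., 2014), where backward recursions like that of Lemma B.1 are standard (He et al., 2024). We know of no earlier converse that covers every finite delay for finite-alphabet Markov sources.

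**Tightness of the Shannon lower bound.** Tightness on an interval independent of the sequence length goes back to Gray (1970, 1971), as does the method of inverting a product channel. Avram and Berger (1985) bounded the critical distortion of Markov chains, and Hajek and Berger (1987) treated binary Markov fields. For particular sources such results can give a longer interval than Theorem 3.4(2), whose constant is optimal in the worst case. Krishnamachari (2026) computes how reconstruction words drop out of short binary blocks beyond the tight range. These works do not address delay.

**The local lemma.** The induction in Lemma A.1 follows the proof of the local lemma of Erdős and Lovász (1975). The polynomial in Appendix B.4 is Shearer's (1985). The constant $\kappa_K$ appears in Liggett, Schonmann and Stacey (1997) as the threshold for $K$-dependent sequences to dominate a product measure.

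## 6 Conclusion

At regular distortions, the delay needed to match joint coding is the interaction range of the tilted information. For positive Markov sources this delay equals the Markov order on a region that does not shrink with the horizon. For stationary binary and symmetric sources under Hamming distortion, the region ends exactly at $D_c$, and no choice of auxiliary variables or finite delay enlarges it. Appendix C lists what remains open.

## Appendix A. Finite-horizon sources under general distortion

### A.1 The closed-form encoder

*Proof of Lemma 3.2.* Apply $A_1^{-1},\dots,A_\ell^{-1}$ to the first $\ell$ coordinates of both expressions for $Z$. This gives
$$\sum_{y_{\ell+1}^L}q(\mathbf y)\prod_{j>\ell}A_j(x_j,y_j)=\pi_\ell\prod_{j>\ell}\psi_j.$$
Substituting in (1) yields $W(y^\ell|\mathbf x)=\pi_\ell\prod_{j\le\ell}\big(A_j(x_j,y_j)/\psi_j\big)$. The ratio of this expression at $\ell$ and at $\ell-1$ is (4), which involves $\mathbf x$ only through $x_\ell^{\ell+\Delta}$. ∎

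### A.2 The exact optimality region

*Proof of Theorem 3.3.* The implication (a)$\Rightarrow$(b) is immediate, and (c)$\Rightarrow$(a) is Lemma 3.2 applied to a JC-optimal channel.

**Part 1. (b)$\Rightarrow$(c).** By (b), some channel of delay $\Delta$ has the form (1). Fix $\ell$ and a prefix $y^\ell$ of positive probability. Summing (1) over $y_{\ell+1}^L$ gives
$$W(y^\ell|\mathbf x)=\frac{G(x_{\ell+1}^L)\prod_{j\le\ell}A_j(x_j,y_j)}{Z(\mathbf x)}$$
for some $G>0$. Hence $\log Z$ is a function of $x^{\ell+\Delta}$ plus a function of $x_{\ell+1}^L$. For a fixed sequence $\mathbf o$, the difference
$$\log Z(o^{\ell-1},x_\ell^L)-\log Z(o^\ell,x_{\ell+1}^L)$$
therefore depends only on $x_\ell^{\ell+\Delta}$. These differences sum over $\ell$ to $\log Z(\mathbf x)-\log Z(\mathbf o)$, which proves (c).

**Part 2. (c)$\Rightarrow$(d).** Since $\Delta\ge K$, the function $\log\lambda=\log p-\log Z$ is $\Delta$-local. Its mean is thus the same under any law with the window marginals of $p$. By (2), each pair in the definition of $R^{\rm SLB}_\Delta$ satisfies
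$$H(\mathbf X'|\mathbf Y')\le-\mathbb E\log\lambda(\mathbf X)+\mathbf s\cdot\mathbf D=H(\mathbf X)-R^{\rm JC}(\mathbf D).$$
A JC-optimal pair attains this bound.

**Part 3. (d)$\Rightarrow$(c).** Let $V(\mu,\mathbf D')$ be the largest $H(\mathbf X'|\mathbf Y')$ with window marginals $\mu$ and distortions at most $\mathbf D'$. Conditional entropy is concave in the joint law, so $V$ is concave. It is also nondecreasing in $\mathbf D'$.

Let $\mu_p$ denote the window marginals of $p$. Because $p$ and $\mathbf D$ are positive, $(\mu_p,\mathbf D)$ lies in the relative interior of the domain of $V$. A supergradient there gives a $\Delta$-local $f$ and a vector $\mathbf s'\ge0$ such that every pair satisfies
$$H(\mathbf X'|\mathbf Y')-\mathbb Ef(\mathbf X')-\sum_\ell s'_\ell\,\mathbb Ed_\ell(X'_\ell,Y'_\ell)\le V(\mu_p,\mathbf D)-\mathbb Ef(\mathbf X)-\mathbf s'\cdot\mathbf D.$$

By (d), a JC-optimal pair attains equality, so it maximizes the left side without constraints. For any $\mathbf y$ of positive probability, its posterior is therefore proportional to $\exp(-f(\mathbf x)-\sum_\ell s'_\ell d_\ell(x_\ell,y_\ell))$. By (1), this posterior also equals $\lambda(\mathbf x)A(\mathbf x,\mathbf y)$. So $\log\lambda$ is $\Delta$-local, and hence so is $\log Z$. ∎

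### A.3 Joint-coding optimality at every horizon

**Lemma A.1 (Removing symmetric noise).** *Let $p$ be positive and $K$-order Markov, and let $0\le\theta_\ell\le\kappa_K\beta_\ell$. Put $N_\ell=(1-m_\ell\theta_\ell)\mathrm{Id}+\theta_\ell\mathbf 1\mathbf 1^\top$. Then $(\bigotimes_\ell N_\ell^{-1})p>0$.*

*Proof.* Since $\beta_\ell\le1/m_\ell$, we have $m_\ell\theta_\ell<1$ and $N_\ell^{-1}=(\mathrm{Id}-\theta_\ell\mathbf 1\mathbf 1^\top)/(1-m_\ell\theta_\ell)$. Let $E_\ell$ apply $\theta_\ell\mathbf 1\mathbf 1^\top$ to coordinate $\ell$. It preserves pointwise inequalities, and
$$(E_\ell p)(\mathbf x)=\theta_\ell\,p(\mathbf x)/p(x_\ell|x_{-\ell})\le\kappa_K\,p(\mathbf x).$$

Set $w_0=p$, $w_\ell=w_{\ell-1}-E_\ell w_{\ell-1}$ and $\xi=1/(K+1)$, so that $\kappa_K=\xi(1-\xi)^K$. We prove by induction that
$$0<(1-\xi)w_{\ell-1}\le w_\ell\le w_{\ell-1}.$$

Assume this for all smaller indices, and let $i=\max\{\ell-K-1,0\}$. The ratio $w_i/p$ does not depend on $x_\ell$. For $i=0$ this is trivial. For $i>0$, the operators $E_1,\dots,E_i$ act only on the first factor of
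$$p(\mathbf x)=p(x^{i+K})\,p(x_{i+K+1}^L|x_{i+1}^{i+K}),$$
and $i+K<\ell$. Using the induction hypothesis in the second and last inequalities,
$$0\le E_\ell w_{\ell-1}\le E_\ell w_i=\frac{w_i}{p}E_\ell p\le\kappa_Kw_i\le\kappa_K(1-\xi)^{-K}w_{\ell-1}=\xi w_{\ell-1}.$$
This closes the induction, and $w_L>0$ is the claim. ∎

*Proof of Theorem 3.4.*

**Step 1. Sufficiency of delay $K$.** A channel attaining $R^{\rm SLB}_0$ has $H(\mathbf X|\mathbf Y)=\sum_\ell H(X_\ell|Y_\ell)$. Hence $P(\mathbf x|\mathbf y)=\prod_\ell T_\ell(x_\ell,y_\ell)$. Lemma 3.2, with $A_\ell=T_\ell$ and $Z=p$, shows that this channel is admissible for GFSC with delay $K$.

**Step 2. The two boxes.** For Hamming distortion, take $\theta_\ell=D_\ell/(m_\ell-1)$. Lemma A.1 gives a law $q$ with $p=(\bigotimes_\ell N_\ell)q$. The resulting pair has distortions $D_\ell$ and attains $R^{\rm SLB}_0$ by Fano's inequality.

For general distortions, take $\theta_\ell=\kappa_K\beta_\ell\le1/8$. Let $(X_\ell,Y_\ell)$ attain $R_\ell(D_\ell)$, with backward matrix $T_\ell$. Its error probability $e$ satisfies $e\le D_\ell/d_{\ell,\min}\le p_{\ell,\min}\theta_\ell/3$. For every letter $y$,
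$$P(X_\ell=Y_\ell=y)\ge p_{\ell,\min}-e>0,\qquad P(X_\ell\ne y,Y_\ell=y)\le e.$$
So $T_\ell$ is square, and $1-T_\ell(y,y)\le e/p_{\ell,\min}\le\theta_\ell/3$. Thus $\|T_\ell-\mathrm{Id}\|_1\le2\theta_\ell/3$, and the Neumann series gives $\|T_\ell^{-1}-\mathrm{Id}\|_1\le\theta_\ell$.

The matrix $N_\ell$ is stochastic with entries at least $\theta_\ell$, so $T_\ell^{-1}N_\ell=N_\ell+(T_\ell^{-1}-\mathrm{Id})N_\ell\ge0$ entrywise. By Lemma A.1,
$$q=\Big(\bigotimes_\ell T_\ell^{-1}N_\ell\Big)\Big(\bigotimes_\ell N_\ell^{-1}\Big)p$$
is a probability law with $p=(\bigotimes_\ell T_\ell)q$. Since each $T_\ell$ is invertible, the marginals of $q$ are the optimal single-frame output laws. The resulting pair therefore attains $R^{\rm SLB}_0$.

**Step 3. Necessity of delay $K$.** A channel of delay $\Delta<K$ satisfies $Y_t\to X_t^{t+K-1}\to X_{t+K}$. For $t\le L-K$, let $\gamma_t\ge0$ be the minimum of
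$$I(X_t;Y_t)-R_t(D_t)+I(X_t;X_{t+1}^{t+K}|Y_t)$$
over the compact set of channels from $X_t^{t+K-1}$ to $Y_t$ with distortion at most $D_t$. The chain rule in reverse order gives $H(\mathbf X|\mathbf Y)\le\sum_tH(X_t|Y_t,X_{t+1}^{t+K})$. Therefore
$$R^{\rm DSC}_\Delta(\mathbf D)\ge R^{\rm SLB}_0(\mathbf D)+\sum_{t\le L-K}\gamma_t.\tag{5}$$

Suppose $\gamma_t=0$. The minimizer then attains $R_t(D_t)$, so (1) gives $P(x_t|y)>0$ for every $x_t$ and every $y$ in use. Also, $X_t$ is independent of $X_{t+1}^{t+K}$ given $Y_t$. For any $u=x_{t+1}^{t+K-1}$, choose $y$ with $P(y,u)>0$. Then for every $x_t$ we have $P(x_t,u,y)>0$ and
$$p(x_{t+K}|x_t,u)=P(x_{t+K}|x_t,u,y)=P(x_{t+K}|u,y).$$
So this transition law does not depend on $x_t$. As the order is exactly $K$, some $\gamma_t$ must be positive. ∎

## Appendix B. Stationary sources under Hamming distortion

If $D\le D_c$, the backward channel $T_D^{\otimes L}$ attains the Shannon lower bound. Part 1 of Theorem 3.5 then follows from Theorem 3.4(1). If also $\Delta<K$, the $\gamma_t$ in (5) are equal by stationarity, hence positive, and the loss is linear in $L$.

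Since $R^{\rm DSC}_\Delta$ is nonincreasing in $\Delta$, it remains to prove the following for fixed $\Delta\ge K$:
$$R^{\rm DSC}_\Delta(\mathbf D)-R^{\rm JC}(\mathbf D)=o(L)\ \text{along a subsequence}\quad\Longrightarrow\quad D\le D_c.\tag{6}$$
In Appendices B.1–B.3 we assume the left side and take $L$ in that subsequence.

### B.1 A vanishing loss yields a local dual solution

Let $h$ be the entropy rate, so that $H(X^L)=Lh+O(1)$. Let $R(\cdot)$ be the rate-distortion function of the process. It is both the limit and the infimum of the normalized $n$-frame functions under average distortion. We need two facts about it.

First, $R^{\rm JC}(\mathbf D)=LR(D)+o(L)$. The lower bound is immediate. For the upper bound, apply an optimal $n$-frame channel to consecutive blocks starting at a uniformly random offset, and send the leftover frames losslessly. Each frame then has distortion at most $D$. Use convexity of mutual information in the channel, and let $L$ and then $n$ grow.

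Second, $R(D)>0$. Keeping every $k$-th frame gives
$$I(\mathbf X;\mathbf Y)\ge\sum_j\,[I(X_{jk};Y_{jk})-I(X_{jk};X^{(j-1)k})].$$
The first term in each bracket is at least $R_1(D)>0$. The second is uniformly small for large $k$, by mixing.

Since $R(D_{\max})=0$, the convex function $R$ has a subgradient $-s<0$ at $D$. From now on, $d$ is the Hamming distance between words of equal length and $A(x,y)=e^{-sd(x,y)}$. Constants in $O(\cdot)$ depend only on the source, $D$, $s$ and $\Delta$. Those in $O_n(\cdot)$ may also depend on $n$. Put
$$\Psi(\mathbf X,\mathbf Y)=H(\mathbf X|\mathbf Y)-s\,\mathbb Ed(\mathbf X,\mathbf Y),\qquad\omega=h-R(D)-sD.$$
Every pair with $\mathbf X\sim p_L$ satisfies
$$\Psi\le L\omega+O(1).\tag{7}$$
A JC-optimal pair has $\Psi\ge L\omega-o(L)$. By our assumption, so does some pair of delay $\Delta$.

**Lemma B.1 (Local posteriors).** *Among channels of delay $\Delta$, $\Psi$ has a maximizer such that, for every $\mathbf y$ of positive probability,*
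$$\log P(\mathbf x|\mathbf y)+s\,d(\mathbf x,\mathbf y)=\mathrm{const}(\mathbf y)+\sum_{t=1}^L\varphi_t^{\mathbf y}(x_t^{t+\Delta}),\qquad|\varphi_t^{\mathbf y}|=O(1).\tag{8}$$

*Proof.* Take a maximizer, with output law $q$. Replace it by a channel of delay $\Delta$ that minimizes $\mathbb E[\log(W(\mathbf Y|\mathbf X)/q(\mathbf Y))+s\,d(\mathbf X,\mathbf Y)]$ for this fixed $q$. The new channel is again a maximizer, because $I(\mathbf X;\mathbf Y)\le\mathbb E\log(W/q)$.

Backward induction solves this minimization. Set $\bar G_{L+1}=0$ and
$$G_t(y^{t-1},x_t^{t+\Delta})=-\log\sum_{y_t}q(y_t|y^{t-1})\,e^{-s\,d(x_t,y_t)-\bar G_{t+1}(y^t,x_{t+1}^{t+\Delta})}.$$
Here $\bar G_{t+1}$ is the average of $G_{t+1}$ over the next source frame, if there is one. It depends only on the displayed arguments because $\Delta\ge K$. The minimizing kernel at stage $t$ is the normalized summand, so
$$W(\mathbf y|\mathbf x)=q(\mathbf y)\exp\Big(-s\,d(\mathbf x,\mathbf y)+\sum_t(G_t-\bar G_{t+1})\Big).$$

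As $\log p$ is a sum of bounded window functions, it suffices to bound the oscillation of $G_t$ in its window argument. Given two windows $a,a'$ at time $t$, couple their continuations as follows. Draw the next frames identically if the last $K$ frames agree, and independently otherwise. If $\alpha$ is the smallest transition probability, the next $K$ frames always agree with probability at least $\alpha^K$. So the expected total number of disagreements is at most $\Delta+1+K\alpha^{-K}$.

Let $\delta_t(a,a')=\max_{y^{t-1}}|G_t(y^{t-1},a)-G_t(y^{t-1},a')|$, over prefixes in the support of $q$. The log-sum-exp function is 1-Lipschitz in the maximum norm, so
$$\delta_t(a,a')\le s\,\mathbf 1\{a_1\ne a'_1\}+\mathbb E\,\delta_{t+1}(\text{the two next windows}).$$
Iterating gives $\delta_t\le s(\Delta+1+K\alpha^{-K})$. ∎

**Definition B.2 (Certificate).** For $\varphi:\mathcal X^{\Delta+1}\to\mathbb R$ and words $x,y$ of any length $n$, put
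$$\lambda(x)=\exp\sum_{t=1}^{n-\Delta}\varphi(x_t^{t+\Delta}),\qquad c(y)=\sum_x\lambda(x)A(x,y).$$
We call $\varphi$ a *certificate* if $\mathbb E\varphi(X_1^{\Delta+1})=-\omega$ and $c$ is bounded over all finite words.

**Lemma B.3 (Existence of a certificate).** *A certificate exists. For a symmetric source it can be chosen invariant under the group.*

*Proof.* We average the potentials in (8), and show that a word with large $c$ would allow a violation of (7).

**Step 1. Averaging.** Take the pairs of Lemma B.1. Along a further subsequence, $(L-\Delta)^{-1}\sum_{t\le L-\Delta}\mathbb E\varphi_t^{\mathbf Y}$ converges to a function $\varphi$. Add a common constant to all the potentials so that $\mathbb E\varphi(X_1^{\Delta+1})=-\omega$.

Fix $n>\Delta$ and $y^*\in\mathcal X^n$, and let $p'(x)=\lambda(x)A(x,y^*)/c(y^*)$. For a law $P$ on $\mathcal X^n$, write $u_y(P)=H(P)-s\,\mathbb E_Pd(\cdot,y)$. Then
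$$u_{y^*}(p')=\log c(y^*)-\mathbb E_{p'}\log\lambda.\tag{9}$$

**Step 2. A perturbation that preserves the source.** Fix an offset modulo $n+\Delta$. Let $B_j$ be the length-$n$ intervals of $\{1,\dots,L\}$ starting at this offset, and let $S$ be the remaining positions. No window meets two blocks. So the blocks are independent given $(X_S,\mathbf Y)$, with laws $P_j$, and independent given $X_S$, with laws $r_j$. By (8), the entries of $P_j$ have a positive lower bound that depends on $n$ but not on $L$.

For small $\eta>0$, keep $(X_S,\mathbf Y)$ and draw Bernoulli$(\eta)$ flags $F_j$, independent of these and of one another. Then redraw the blocks independently:

- If $F_j=1$, draw block $j$ from $p'$ and change its reconstruction to $y^*$.
- If $F_j=0$, draw it from $\tilde P_j=P_j+\frac{\eta}{1-\eta}(r_j-p')$ and keep its reconstruction.

Call the result $(\tilde{\mathbf X},\tilde{\mathbf Y})$. Averaged over its flag, block $j$ has law $(1-\eta)P_j+\eta r_j$. The same law results from resampling a random set of blocks from the source law given $X_S$. Hence $\tilde{\mathbf X}\sim p_L$.

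**Step 3. The gain.** Write $u_j=u_{Y_{B_j}}$. We have $H(\tilde{\mathbf X}|\tilde{\mathbf Y})\ge H(\tilde{\mathbf X}|\mathbf Y,\mathbf F)$ and $H(X_S|\mathbf Y,\mathbf F)=H(X_S|\mathbf Y)$. Therefore
$$\Psi(\tilde{\mathbf X},\tilde{\mathbf Y})-\Psi(\mathbf X,\mathbf Y)\ge\sum_j\mathbb E\big[(1-\eta)u_j(\tilde P_j)+\eta\,u_{y^*}(p')-u_j(P_j)\big].$$
By (7), the left side is at most $o(L)$.

Let $\Phi_j$ be the sum of the $n-\Delta$ potentials $\varphi_t^{\mathbf Y}$ whose full windows lie in $B_j$. At most $2\Delta$ other windows meet $B_j$. So, up to an additive constant, the gradient of $u_j$ at $P_j$ is $-\Phi_j+O(1)$.

Next, the law under $r_j$ of a window at distance $k$ from the nearer end of $B_j$ is within $O(\zeta^k)$ of its stationary law, for some $\zeta<1$. This follows from geometric convergence of the powers of the primitive transition matrix on windows, after conditioning on all frames outside $B_j$. Hence $\langle r_j-p_n,\Phi_j\rangle=O(1)$. Taylor expansion now gives
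$$o(L)\ge\eta\sum_j\Big[u_{y^*}(p')-\mathbb Eu_j(P_j)+\langle p'-p_n,\mathbb E\Phi_j\rangle-O(1)-O_n(\eta)\Big].\tag{10}$$

**Step 4. The limit.** Sum (10) over the $n+\Delta$ offsets, so that each length-$n$ interval occurs once. Divide by $\eta L$ and let $L\to\infty$. For each offset, the chain rule and (7) give
$$\sum_j\mathbb Eu_j(P_j)\le\Psi(\mathbf X,\mathbf Y)+s|S|\le L\omega+s|S|+O(1).$$
So the limiting average of $\mathbb Eu_j(P_j)$ is at most $n\omega+O(1)$. By Step 1, the average of the inner products tends to
$$\langle p'-p_n,\log\lambda\rangle=\mathbb E_{p'}\log\lambda+(n-\Delta)\omega.$$
Together with (9), this gives $\log c(y^*)\le O(1)+O_n(\eta)$. Letting $\eta\to0$ bounds $c$ uniformly in $n$ and $y^*$.

For a symmetric source, average $\varphi$ over the group. This preserves its mean. It also preserves the bound on $c$, because $\log c(y)$ is convex in $\varphi$ and Hamming distance is invariant. ∎

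### B.2 A local dual solution uses every word

Fix a certificate. At most $\Delta$ windows cross the junction of two words, so there is $C\ge1$ with $c(y)\le C$ and $c(vw)\le C\,c(v)c(w)$ for all words. Call $w$ *bad* if $c(w)<1/(2C^3)$. Splitting a word $y$ that contains $k$ disjoint bad words into $2k+1$ pieces gives
$$c(y)\le C^{3k+1}(2C^3)^{-k}=C\,2^{-k}.\tag{11}$$

Define $z(x_0^\Delta)=p(x_\Delta|x_0^{\Delta-1})\,e^{-\varphi(x_0^\Delta)}$, and let $Z(x)$ be the product of $z$ over all full windows of the word $x$. For $a,b\in\mathcal X^\Delta$ and $y\in\mathcal X^n$, put
$$g(a,y,b)=\sum_{x\in\mathcal X^n}A^{-1}(y,x)\,Z(axb).$$

**Lemma B.4 (Nonnegativity).** *For every $n\ge1$ there is a joint law $\mu$ of $(a,x,b,y)$ with the following properties. The word $axb$ has the source law, each coordinate of $(x,y)$ has expected distortion at most $D$, and $y$ is almost surely not bad. Moreover, $g(a,y,b)$ equals $\mu(a,y,b)$ times a positive factor. In particular $g\ge0$, and $g$ vanishes on bad words.*

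*Proof.* Take a JC-optimal pair on $L$ frames, and let $Q_{\mathbf y}=\lambda A(\cdot,\mathbf y)/c(\mathbf y)$. Then
$$\mathbb E\,\mathrm{KL}(P_{\mathbf X|\mathbf Y}\|Q_{\mathbf Y})+\mathbb E\log\frac C{c(\mathbf Y)}=-\Psi+(L-\Delta)\omega+\log C\le o(L).$$
Both terms on the left are nonnegative, so both are $o(L)$.

Cut the time axis into blocks $B_j$ of length $n$, each flanked by gaps of length $\Delta$. Let $a_j,b_j$ be the source words in the gaps beside $B_j$. Under $Q_{\mathbf y}$ the blocks are independent given the positions outside them, with laws
$$Q(x|a,y,b)=\lambda(axb)A(x,y)/c(a,y,b),$$
where $c(a,y,b)>0$ is the normalizer. The chain rule for relative entropy, and the fact that conditioning reduces entropy, give
$$\sum_j\mathbb E\,\mathrm{KL}\big(P_{X_{B_j}|a_j,Y_{B_j},b_j}\,\big\|\,Q(\cdot|a_j,Y_{B_j},b_j)\big)=o(L).$$
By (11), also $\sum_jP(Y_{B_j}\text{ is bad})=o(L)$.

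So we can choose $j=j(L)$ for which both summands tend to zero. Let $\mu$ be a limit point of the laws of $(a_j,X_{B_j},b_j,Y_{B_j})$. It has the three listed properties, and its conditional law of $x$ is $Q$. Since $p(axb)=p(a)\lambda(axb)Z(axb)$, summing $\mu$ over $y$ gives
$$p(a)Z(axb)=\sum_yA(x,y)\,\frac{\mu(a,y,b)}{c(a,y,b)}.$$
Inverting $A$ yields $g(a,y,b)=\mu(a,y,b)/(p(a)\,c(a,y,b))$. ∎

**Lemma B.5 (Strict positivity).** *Suppose that the source is binary, or that it is symmetric and the certificate is invariant. Then $g>0$ everywhere. Consequently no word is bad.*

*Proof.*

**Step 1. Minimal range.** Let $z$ have $r+1$ arguments, initially with $r=\Delta$. Suppose that the matrix $z(\cdot,u,\cdot)$ has rank one for every $u\in\mathcal X^{r-1}$. Then $z(x,u,x')=f(xu)f'(ux')$, where $f$ gives the row sums and $f'$ the normalized column sums.

Replace $z$ by $ff'$, which has $r$ arguments, and delete the first letter of $a$ and the last letter of $b$. This divides $Z(axb)$, and hence $g$, by the positive factor $f(a)f'(b)$. It also preserves invariance. Repeating the step, we may assume that either $r=0$ or some matrix $z(\cdot,u,\cdot)$ has rank at least two.

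**Step 2. The case $r=0$.** Now $g(y)=\prod_i(A^{-1}z)(y_i)$. For a symmetric source $z$ is constant, so $A^{-1}z>0$. For a binary source, a zero entry of $A^{-1}z$ would make $y$ constant under the law $\mu$ with $n=1$. Its distortion would be at least $D_{\max}>D$, which is impossible.

**Step 3. The case $r\ge1$.** The definition of $g$ gives two identities. For words $w$, $a,b,b'\in\mathcal X^r$ and $u\in\mathcal X^{r-1}$, where $w$ has any length, and for letters $y,x'$,
$$g(a,w,b)\,Z(bb')=\sum_{v\in\mathcal X^r}A(b,v)\,g(a,wv,b'),\tag{12}$$
$$g(a,wy,ux')=\sum_{x\in\mathcal X}A^{-1}(y,x)\,g(a,w,xu)\,z(x,u,x').\tag{13}$$
Since $A>0$ and $g\ge0$, identity (12) shows that $g(a,w,\cdot)$ is either strictly positive or identically zero. It is strictly positive for the empty word.

If the lemma fails, there are therefore $a$, $w$ and a letter $y$ with $g(a,w,\cdot)>0$ and $g(a,wy,\cdot)\equiv0$. The single-letter inverse is
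$$A^{-1}=\frac{\mathrm{Id}-(e^{-s}/\sigma)\mathbf 1\mathbf 1^\top}{1-e^{-s}},\qquad\sigma=1+(m-1)e^{-s}.$$
Its diagonal entries are positive and all its other entries are negative. So by (13), for **every** $u$, row $y$ of $z(\cdot,u,\cdot)$ is a combination of all the other rows with strictly positive coefficients.

By Step 1, there are $u,x',x''$ for which $\rho(x)=z(x,u,x')/z(x,u,x'')$ is not constant. For any such choice, $\rho(y)$ is an average of the other values of $\rho$ with strictly positive weights. Thus $y$ neither maximizes nor minimizes $\rho$. This is impossible on a binary alphabet. For a symmetric source, apply to $(u,x',x'')$ a group element that takes a maximizer of $\rho$ to $y$. The new ratio is nonconstant and is maximized at $y$, which is again a contradiction. ∎

### B.3 Tightness of the Shannon lower bound

We now prove (6). By Lemmas B.3 and B.5, there is a certificate with $1/(2C^3)\le c(y)\le C$ for all words $y$.

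For $v\in\mathbb R^{\mathcal X}$, let $\Lambda(v)$ be the matrix indexed by $\mathcal X^\Delta$ whose $(x_0^{\Delta-1},x_1^\Delta)$ entry is $e^{\varphi(x_0^\Delta)}v(x_\Delta)$, with zeros elsewhere. Fix $n\ge\Delta$ and put $\Pi=\Lambda(v_1)\cdots\Lambda(v_n)$.

Suppose that each $v_i$ lies in the convex hull of the columns of the single-letter matrix $A$. The sum of the entries of $\Pi^k$ is then within constant factors of an average of values $c(y)$ with $y\in\mathcal X^{nk}$. It is thus bounded above and away from zero, uniformly in $k$. So the nonnegative matrix $\Pi$ has spectral radius one, and the Perron–Frobenius theorem gives
$$\det(\mathrm{Id}-\Pi)=0.$$

Since $A$ is invertible, this convex hull has nonempty interior in the hyperplane $\sum_xv(x)=\sigma$. The determinant is a polynomial in $(v_1,\dots,v_n)$, so it vanishes whenever all the $v_i$ lie in that hyperplane.

Given a word $x\in\mathcal X^n$, let $v_i$ be $\sigma$ times the indicator of $x_i$. Then $\Pi$ has one nonzero column, indexed by $a=x_{n-\Delta+1}^n$, and its diagonal entry there is $\sigma^n\lambda(ax)$. This entry must equal one. Hence $\log\lambda(x)=-n\log\sigma+O(1)$ for all $x$. Taking expectations and letting $n\to\infty$ gives $\omega=\log\sigma$.

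Let $H_D$ be the entropy of a column of $T_D$. Gibbs' inequality and then Fano's inequality give
$$R(D)=h-\log\sigma-sD\le h-H_D\le R(D).$$
Equality in Gibbs' inequality forces $A=\sigma T_D$.

Finally, since $\omega=\log\sigma$, the constant function $-\log\sigma$ is itself a certificate. For this certificate, $p(a)Z(axb)=\sigma^{n+\Delta}p(axb)$. Lemma B.4 gives $g\ge0$. Multiplying by $p(a)$ and summing over $a$ and $b$ yields $(T_D^{-1})^{\otimes n}p_n\ge0$ for every $n$. So $D\le D_c$, which proves (6) and Theorem 3.5. ∎

### B.4 Sharpness of the constant

*Proof of Corollary 3.6.*

**Step 1. The source.** Give a binary window of length $K+1$ weight $\delta\in(0,1)$ if it is all zero, and weight one otherwise. Perron–Frobenius normalization turns these weights into a stationary positive $K$-order Markov source. The probability of a word is proportional to the product of its window weights, up to factors depending on its first and last $K$ letters.

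Given all other frames, the odds of $0$ against $1$ are $\delta^k$ for some $0\le k\le K+1$. Hence $\beta_\ell\ge\beta:=\delta^{K+1}/(1+\delta^{K+1})$ for all $\ell$ and $L$. Put $D=\kappa'\beta$.

Each frame equals $1$ with conditional probability at least $1/2$, and a frame whose two neighbours equal $1$ is conditionally fair. So $D_{\max}\ge1/8$, and $D<D_{\max}$ for small $\delta$. By Theorem 3.5, it suffices to show that $D>D_c$ for small $\delta$.

**Step 2. A necessary inequality.** Suppose $D\le D_c$. Applying $\mathrm{Id}-D\mathbf 1\mathbf 1^\top$ to the middle $n$ coordinates of $p_{n+2K}$ then gives a nonnegative function. Its value at the all-zero word, divided by the probability of that word, is
$$\sum_{J\subseteq\{1,\dots,n\}}(-D)^{|J|}\sum_{J'\subseteq J}\delta^{-M(J')},\tag{14}$$
where $M(J')$ counts the windows that meet $J'$.

We have $M(J')\le(K+1)|J'|$, with equality exactly when the points of $J'$ are pairwise more than $K$ apart. So as $\delta\to0$, the sum (14) tends to $P_n=\sum_J(-\kappa')^{|J|}$, taken over such separated sets. These numbers satisfy
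$$P_n=P_{n-1}-\kappa'P_{n-K-1}\quad(n\ge1),\qquad P_n=1\quad(n\le0).$$

**Step 3. Some $P_n$ is negative.** Suppose not. A first zero at $n$ would give $P_{n+1}=-\kappa'P_{n-K}<0$, so every $P_n$ is positive. The ratios $t_n=P_n/P_{n-1}$ equal $1$ for $n\le0$ and satisfy
$$t_n=1-\frac{\kappa'}{t_{n-1}\cdots t_{n-K}}\quad(n\ge1).$$
By induction they are nonincreasing. Their limit $t\in[0,1]$ satisfies $t^K(1-t)=\kappa'$. But the maximum of $t^K(1-t)$ on $[0,1]$ is $\kappa_K<\kappa'$, a contradiction.

So for some $n$, the sum (14) is negative for all small $\delta$, and then $D>D_c$. ∎

## Appendix C. Limitations

Our results concern information sum-rates on finite alphabets. They do not reduce the one-shot overhead of GFSC, and we make no claims about trained video codecs.

At a non-regular distortion tuple, for instance one with an inactive constraint, we have proved only that locality of the tilted information is necessary.

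Theorem 3.5 shows that the loss above $D_c$ is positive for each fixed delay, but it does not determine how fast the loss decays as the delay grows. For non-symmetric sources on larger alphabets, the ternary example shows that the same classification is false. Theorem 3.3 still decides each regular finite-horizon instance, but an equally explicit description of the stationary region for those sources remains open.
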